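# A Short Proof of the Strong Uniform Rates for Kernel Estimators in Time-varying Nonlinear Autoregressions with ARCH Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the almost sure uniform rate of Bourhattas and Laïb (2024) for the kernel estimator of the conditional mean in a locally stationary nonlinear autoregression of order $d$. Read in blocks of length $d+1$, the process is a Markov chain satisfying Doeblin's condition. One elementary exponential bound then controls every random term, and one Riemann sum controls the bias. The same two estimates handle the density and the conditional variance. The ergodicity and conditional density hypotheses are removed, and the nonstationarity term is sharpened. The original proof uses two conditions absent from its statement, one on the bandwidth and one on smoothness in time. Our bound quantifies both, and examples show that the original rate can fail without either.

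**Key words.** Local stationarity, Kernel estimation, Doeblin's condition, Martingales, Strong uniform rates.

**Subject Classifications:** 62G07, 62G08, 62M10, 60J05.

## 1 INTRODUCTION

Local stationarity, introduced by Dahlhaus (1997), describes time series whose dynamics drift slowly. A basic nonparametric example is the time-varying nonlinear autoregression (tvNAR) of Vogt (2012),

$$X_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mathbf X_{i-1,n}=(X_{i-1,n},\dots,X_{i-d,n})$ and $d\ge1$.

When $m$ and $U$ do not depend on time, uniform rates for their kernel estimators were obtained by Masry and Tjøstheim (1995) under mixing and by Laïb (2005) under ergodicity. Hansen (2008) treated general kernel averages of strongly mixing data. Kristensen (2009) extended his results to heterogeneous arrays, and Matsuoka and Torrent (2026) to fixed designs. For (1.1), Vogt (2012) obtained a uniform rate in probability. He combined an extension of Hansen's theory with a separate mixing theorem, which requires further conditions on the error density.

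Bourhattas and Laïb (2024), hereafter BL, give in their Theorem 4.3 the almost sure rate

$$\sup_{u\in I_h,\,x\in S}|m_n(u,x)-m(u,x)|=O_{a.s.}\Big(\sqrt{\frac{\ln n}{nh^{d+1}}}+\frac1{n^rh^{d+1}}+h^2\Big),\tag{1.2}$$

with notation recalled below. All references are to version 1 of their paper. They centre the kernel sums at conditional expectations, which leaves a random bias. Their argument uses Freedman's inequality, two auxiliary kernels and a four-term splitting of the bias. The denominator needs a separate appendix resting on ergodicity.

We centre at ordinary expectations, and the proof reduces to two estimates.

1. Given the past, a block of $d+1$ observations has a density that is locally bounded above and below. The upper bound makes the conditional variance of a kernel summand $O(h^d)$. The lower bound makes the chain of blocks forget its past geometrically. Together they bound the fluctuations of all the kernel averages at once (Proposition 5.3).
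2. We expand $m$ before comparing the process with its stationary approximation. The bias and the mean of the denominator then become the same calculation (Lemma 5.4).

We invoke no mixing theorem, covariance inequality, ergodic theorem or external concentration inequality, and no lemma of BL.

The ingredients are not new. Doeblin's condition for autoregressions with bounded coefficients is classical; see Doukhan and Ghindès (1980) and, for a recent use, Düker and Waterbury (2025). Truquet (2019) applies such contraction conditions to locally stationary chains, and reaches kernel estimators through mixing inequalities. The martingale in Lemma 5.2 is that of Gordin (1969), in the inhomogeneous form of Sethuraman and Varadhan (2005). Atchadé (2009) used its homogeneous version for pointwise consistency of kernel regression. Related Bernstein inequalities appear in Paulin (2015) and Dedecker et al. (2019). Truncation and discretization are standard, as in Hansen (2008), and the device behind (5.3) is Vogt's. Our contribution is the short route obtained by combining them.

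Sections 2 and 3 set out the model, the estimators and the hypotheses. The results are stated in Section 4 and proved in Section 5. Annex A contains two counterexamples, which the proofs do not use.

## 2 LOCAL STATIONARITY AND THE TVNAR MODEL

### 2.1 Definition of local stationarity

**Definition 2.1** (Dahlhaus and Subba Rao (2006), Vogt (2012)). The array $(X_{i,n})$ is *locally stationary* if to every $u\in[0,1]$ there corresponds a strictly stationary process $(X_i(u))$ with

$$|X_{i,n}-X_i(u)|\le\Big(\Big|\frac in-u\Big|+\frac1n\Big)V_{i,n}(u)\quad\text{a.s.},\qquad \sup_{i,n,u}\mathbb E\,V_{i,n}(u)^\rho<\infty,\tag{2.1}$$

for some $\rho>0$ and nonnegative variables $V_{i,n}(u)$. We put $r=\min(1,\rho)$.

### 2.2 Assumptions on the model

**(M)** The real functions $m$ and $U$ are bounded and Lipschitz on $[0,1]\times\mathbb R^d$, and $\inf|U|>0$.

**(E)** The variables $\epsilon_i$, $i\ge1$, are i.i.d. and independent of the initial values $(X_{i,n})_{i\le0}$. They have mean 0, variance 1 and a positive continuous density $f_\epsilon$.

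## 3 THE KERNEL ESTIMATORS

Write $X_i=X_{i,n}$, $Z_i=(i/n,\mathbf X_{i-1,n})$ and $z=(u,x)$. For a function $\phi$ on $\mathbb R^{d+1}$ and variables $Y=(Y_i)$, set

$$T_\phi[Y](z)=\frac1{(n-d)h^{d+1}}\sum_{i=d+1}^n\phi\Big(\frac{z-Z_i}h\Big)Y_i .$$

Let $\mathbf K(v)=\prod_{j=0}^dK(v_j)$ and $T=T_{\mathbf K}$. The estimators of the density, the conditional mean and the conditional variance are

$$f_n=T[1],\qquad m_n=\frac{T[X]}{f_n},\qquad U_n^2=\frac{T[(X-m_n(Z))^2]}{f_n}.$$

A ratio with zero denominator is taken to be 0.

### 3.1 Notation and assumptions

**(P1)** The array $(X_{i,n})$ is locally stationary.

**(P2)** The vector $\mathbf X_i(u)=(X_i(u),\dots,X_{i-d+1}(u))$ has a density $f(u,\cdot)$, and $f$ is Lipschitz on compact subsets of $[0,1]\times\mathbb R^d$.

**(K)** The kernel $K$ is Lipschitz, vanishes outside $[-C_K,C_K]$, and satisfies $\int K=1$ and $\int tK(t)\,dt=0$. It may take negative values.

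**(S)** $\mathbb E|\epsilon_1|^s<\infty$ for some $s>2$.

**(H)** $h\to0$ and $nh^{d+1}\to\infty$.

These conditions, together with (M) and (E), are in force throughout. The set $S\subset\mathbb R^d$ is an arbitrary compact set, $\|\cdot\|$ is the maximum norm, and

$$I_h=[C_Kh,\,1-C_Kh],\qquad a_n=\sqrt{\frac{\ln n}{nh^{d+1}}}.$$

The positive constants $c,C$ are nonrandom and do not depend on $i,n,z$. A quantity is $O_{a.s.}(b_n)$ if, almost surely, its absolute value is at most $Cb_n$ for all large $n$.

For $1\le\beta\le2$, we call $g$ *$\beta$-smooth* if on each compact subset of $[0,1]\times\mathbb R^d$

$$|g(z')-g(z)-L(z)\cdot(z'-z)|\le C\|z'-z\|^\beta\tag{3.1}$$

for some bounded vector function $L$. Lipschitz functions, in particular $m$ and $U^2$, are 1-smooth. Functions of class $\mathcal C^2$ are 2-smooth.

**Comments on the assumptions.** The standing conditions follow from those of BL. Here, as in Vogt (2012), continuity of a partial derivative is understood jointly in $(u,x)$. We omit BL's ergodicity assumption and their lower bound on $f$. We also omit their condition (CD), which asks for a bounded density of $\mathbf X_{i,n}$ given the past up to time $i-1$. For $d>1$ no such density exists, since $d-1$ coordinates are already known.

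BL's proof of (1.2) uses two further conditions.

* *Smoothness in time.* Their expansion of the term $R_4$ differentiates $m$ twice in all $d+1$ variables, as Vogt's condition (C5) permits. Thus $m$ is taken to be 2-smooth.
* *Truncation.* Their condition (5.10) requires levels $t_n$ with $t_na_n=O(1)$ and $\sum t_n^{-s}<\infty$. The levels are implicitly nondecreasing, since $t_n$ is used to bound all of $|\epsilon_1|,\dots,|\epsilon_n|$. Hence $nt_n^{-s}\le\sum_kt_k^{-s}$, which gives

$$n^{1/s}a_n=O(1).\tag{3.2}$$

Annex A shows that (1.2) becomes false if either condition is simply deleted.

## 4 MAIN RESULTS

### 4.1 The density estimator

**Proposition 4.1.** *If $a_n\to0$, then $\sup_{I_h\times S}|f_n-f|\to0$ almost surely.*

### 4.2 The conditional mean estimator

**Theorem 4.2.** *Let $m$ be $\beta$-smooth, and suppose that $a_n\to0$ or $K\ge0$. Then*

$$\sup_{I_h\times S}|m_n-m|=O_{a.s.}\Big(a_n+n^{1/s}a_n^2+\frac1{n^rh^{d+r-1}}+h^\beta\Big).\tag{4.1}$$

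*In particular, for $\beta=2$ the rate (1.2) holds under (3.2). It holds without (3.2) when $r<1-1/s$.*

### 4.3 The volatility estimator

**Theorem 4.3.** *Let $s\ge4$ and $a_n\to0$, and let $U^2$ be $\gamma$-smooth with $1\le\gamma\le2$. Then*

$$\sup_{I_{2h}\times S}|U_n^2-U^2|=O_{a.s.}\Big(a_n+n^{2/s}a_n^2+\frac1{n^{2r}h^{2d+2}}+h^\gamma\Big).\tag{4.2}$$

*If $U$ is constant and $m$ is 2-smooth, then (4.2) holds with $\gamma=4$.*

### Remarks and discussion

Theorem 4.2 contains BL's Theorem 4.3 under the conditions used in its proof, with a nonstationarity term smaller by the factor $h^{2-r}$. The only case of (H) that it leaves aside is a signed kernel with $a_n\not\to0$. There (1.2) does not assert consistency, and BL's condition (5.10) fails.

In Theorem 4.3, the term $n^{2/s}a_n^2$ is absorbed when $n^{2/s}a_n=O(1)$, which is (3.2) for the variables $\epsilon_i^2$. This gives the rate of BL's Theorem 4.4. The interval $I_{2h}$ keeps the residuals inside $I_h$; BL leave the constant in their interval unspecified.

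BL's condition (S3), a Lipschitz condition of order $\gamma>1$, literally forces $U$ to be constant. We cover that reading for $\gamma\le4$, as well as the usual Hölder reading for $\gamma\le2$. We claim nothing beyond $h^4$, the squared bias of $m_n$, which also occurs in their bound on $A_{1n}$.

## 5 PROOFS

We take $n$ so large that $h\le1\le nh^{d+1}$ and $n\ge 2d+1$. A *window* is a Lipschitz function vanishing outside $[-C_K,C_K]^{d+1}$. Examples are $\mathbf K$, $|\mathbf K|$ and $v\mapsto v_j\mathbf K(v)$. Put

$$e_{n,k}=a_n+n^{k/s}a_n^2,\qquad \delta_n(\beta)=h^\beta+n^{-r}h^{1-d-r}.$$

### 5.1 Preliminary results

**Lemma 5.1.** *Let $k\in\{d,d+1\}$ and $0\le i\le n-k$. On any compact set, the conditional density of $(X_{i+1},\dots,X_{i+k})$ given $(X_l)_{l\le i}$ lies between two positive constants and has a modulus of continuity. The constants and the modulus do not depend on $i$, $n$ or the past. The same holds for the density $p_i$ of $\mathbf X_{i-1,n}$, $d<i\le n$.*

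*Proof.* The conditional density is a product of $k$ one-step densities

$$\frac1{|U(z)|}\,f_\epsilon\Big(\frac{y-m(z)}{U(z)}\Big).$$

For bounded $y$ and arbitrary $z$, the argument of $f_\epsilon$ stays in a compact interval. So each factor is bounded above and away from zero, and is uniformly continuous in $(z,y)$. Averaging over the past gives the claim for $p_i$. ■

**Lemma 5.2.** *Let $W_0,\dots,W_\ell$, $\ell\ge1$, be a Markov chain with kernel $P_j$ from $W_{j-1}$ to $W_j$. Suppose that $P_j(w,\cdot)\ge\eta\mu$ for all $j$ and $w$, where $\eta>0$ and $\mu$ is a probability measure. If $|g_j|\le b$ and $P_j(g_j^2)\le\sigma^2$, then $G=\sum_{j=1}^\ell g_j(W_j)$ satisfies*

$$\mathbb E\,e^{\lambda(G-\mathbb EG)}\le\exp\big(18\,\ell\lambda^2\sigma^2/\eta^2\big)\qquad\text{for }|\lambda|\le\eta/(4b).$$

*Proof.* We may assume $\sigma\le b$. Write $\operatorname{osc}=\sup-\inf$. Since $P_j(w,\cdot)-\eta\mu$ is a positive measure of mass $1-\eta$, we have $\operatorname{osc}(P_j\psi)\le(1-\eta)\operatorname{osc}\psi$. Also $|P_kg_k|\le\sigma$. Therefore

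$$R_j=\sum_{k>j}P_{j+1}\cdots P_kg_k\qquad\text{satisfies}\qquad\operatorname{osc}R_j\le2\sigma/\eta .$$

Put $g_0=0$, so that $\mathbb E(G\mid W_0,\dots,W_j)=\sum_{k\le j}g_k(W_k)+R_j(W_j)$. Then $G-\mathbb EG=\sum_{j=0}^\ell\Delta_j$, where $\Delta_j$ is $(g_j+R_j)(W_j)$ minus its conditional mean given the earlier states.

We have $|\Delta_j|\le2b+2\sigma/\eta\le4b/\eta$. The conditional standard deviation of $\Delta_j$ is at most $\sigma+2\sigma/\eta\le3\sigma/\eta$. As $e^t\le1+t+t^2$ for $|t|\le1$, the conditional mean of $e^{\lambda\Delta_j}$ is at most $\exp(9\lambda^2\sigma^2/\eta^2)$. Apply this successively to the $\ell+1\le2\ell$ increments. ■

The next proposition controls every random term in the paper.

**Proposition 5.3.** *Let $\phi$ be a window and let $k\in\{0,1,2\}$ satisfy $2k\le s$. Let $Y_i=y_n(Z_i,\epsilon_i)$, where $y_n$ is nonrandom and measurable, and $|y_n(z,e)|\le C(1+|e|^k)$. Then, uniformly on $[0,1]\times S$,*

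$$\mathbb ET_\phi[Y]=O(1),\qquad T_\phi[Y]-\mathbb ET_\phi[Y]=O_{a.s.}(e_{n,k}).$$

*Proof.* Only indices with $|u-i/n|\le C_Kh$ contribute, and there are at most $Cnh$ of them. By Lemma 5.1,

$$\mathbb P\big(\|\mathbf X_{i-1,n}-x\|\le C_Kh\ \big|\ (X_l)_{l\le i-d-1}\big)\le Ch^d.\tag{5.1}$$

Since $\epsilon_i$ is independent of $Z_i$, we obtain

$$|\mathbb ET_\phi[Y]|\le C\sup_{z'}\mathbb E|y_n(z',\epsilon_1)|,\tag{5.2}$$

which proves the first claim.

*Truncation.* Since $\sum_i\mathbb P(|\epsilon_i|>i^{1/s})\le\mathbb E|\epsilon_1|^s<\infty$, almost surely $\max_{i\le n}|\epsilon_i|\le n^{1/s}$ for large $n$. Multiplying $Y_i$ by $\mathbb I\{|\epsilon_i|\le n^{1/s}\}$ thus eventually leaves $T_\phi[Y]$ unchanged. By (5.2), applied to the discarded part, it changes the mean by at most $Cn^{k/s-1}\le Cn^{-1/2}\le Ca_n$. So we may assume $|y_n|\le Cn^{k/s}$.

*One point.* Fix $z$ and split the contributing indices into residue classes modulo $d+1$. Write a nonempty class as $i_j=i_0+j(d+1)$, $1\le j\le\ell$, where $\ell\le Cnh$. Let $G$ be the sum of $\phi((z-Z_i)/h)Y_i$ over this class.

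The blocks $W_j=(X_{i_j-d},\dots,X_{i_j})$, $0\le j\le\ell$, form a Markov chain. By Lemma 5.1, its kernels dominate a fixed positive multiple of the uniform law on $[0,1]^{d+1}$. By (1.1), $W_j$ determines $Z_{i_j}$ and $\epsilon_{i_j}$, so the $j$th summand is a function of $W_j$. Lemma 5.2 applies with $b=Cn^{k/s}$ and, by (5.1) and $\mathbb E|\epsilon_1|^{2k}<\infty$, with $\sigma^2=Ch^d$.

Take $\lambda=ca_n^2/e_{n,k}$. Then $\lambda\le cn^{-k/s}$, so $\pm\lambda$ are admissible for small $c$. Also $\lambda\le ca_n$, so $\ell\lambda^2\sigma^2\le C\ln n$. Markov's inequality gives, for every $A>0$,

$$\mathbb P\big(|G-\mathbb EG|>A\,nh^{d+1}e_{n,k}\big)\le2n^{C-cA}.$$

*All points.* Choose an $n^{-4}$-net of $[0,1]\times S$ with $O(n^{4(d+1)})$ points. For large $A$, the last bound is summable over the classes, the net and $n$. The Borel–Cantelli lemma gives the claim on the net. Finally, $T_\phi[Y]$ and its mean have Lipschitz constant at most $Cn^{k/s}h^{-d-2}\le Cn^3$. Leaving the net therefore costs at most $C/n\le Ca_n$. ■

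It remains to compute expectations.

**Lemma 5.4.** *The function $f$ is positive, and the following hold uniformly in $z\in I_h\times S$.*

*(i) For every window $\phi$, the difference $\mathbb ET_\phi[1](z)-f(z)\int\phi$ is both $o(1)$ and $O(h+n^{-r}h^{-d-r})$.*

*(ii) If $g$ is $\beta$-smooth, then $\mathbb ET[g(Z)](z)-g(z)\,\mathbb Ef_n(z)=O(\delta_n(\beta))$.*

*Proof.* A bounded Lipschitz function $\psi$ on $\mathbb R^d$ is Hölder of order $r$. By (2.1), $\mathbb E\|\mathbf X_{i-1,n}-\mathbf X_{i-1}(i/n)\|^r\le Cn^{-r}$. Hence, for $\theta>0$,

$$\Big|\int\psi\Big(\frac{x-y}\theta\Big)\big(p_i(y)-f(i/n,y)\big)\,dy\Big|\le C(n\theta)^{-r},\tag{5.3}$$

where $C$ depends on $\psi$ only through its supremum norm and Lipschitz constant.

First let $\psi$ be a compactly supported Lipschitz probability density. By Lemma 5.1 and (P2), for $x$ in a compact set and $\theta\le1$,

$$|p_i(x)-f(i/n,x)|\le\omega(\theta)+Cn^{-r}\theta^{-d-r},\qquad\text{where }\omega(0+)=0 .$$

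Letting $n\to\infty$ and then $\theta\to0$ gives

$$\max_{d<i\le n}|p_i-f(i/n,\cdot)|\to0\quad\text{uniformly on compact sets.}\tag{5.4}$$

In particular, $f$ inherits the positive lower bounds of the $p_i$.

(i) We have

$$\mathbb ET_\phi[1](z)=\frac1{(n-d)h^{d+1}}\sum_{i=d+1}^n\int\phi\Big(\frac{u-i/n}h,\frac{x-y}h\Big)p_i(y)\,dy .$$

Replacing $p_i(y)$ by $f(i/n,y)$ makes an error that is $o(1)$ by (5.4), and $O(n^{-r}h^{-d-r})$ by (5.3) with $\theta=h$. Replacing $f(i/n,y)$ by $f(z)$ then costs $O(h)$. What remains is

$$\frac{f(z)}{(n-d)h}\sum_{i=d+1}^n\Phi\Big(\frac{u-i/n}h\Big),\qquad\Phi(t)=\int\phi(t,v)\,dv .$$

This is $f(z)\,n/(n-d)$ times a Riemann sum of step $1/(nh)$ for the compactly supported Lipschitz function $\Phi$. Since $u\in I_h$, at most $d+1$ nonzero terms are missing. It therefore equals $f(z)\int\phi+O(1/(nh))$. The last error tends to zero and is $O(n^{-r}h^{-d-r})$.

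(ii) Put $\phi_j(v)=v_j\mathbf K(v)$. By (3.1) and $\mathbb ET_{|\mathbf K|}[1]=O(1)$,

$$\mathbb ET[g(Z)](z)-g(z)\,\mathbb Ef_n(z)=-h\sum_{j=0}^dL_j(z)\,\mathbb ET_{\phi_j}[1](z)+O(h^\beta).$$

Since $\int\phi_j=0$, the claim follows from (i). ■

### 5.2 Proofs of Proposition 4.1 and Theorem 4.2

All bounds are uniform on $I_h\times S$. Proposition 5.3 with $k=0$ gives $f_n-\mathbb Ef_n=O_{a.s.}(a_n+a_n^2)$, and Lemma 5.4(i) gives $\mathbb Ef_n-f\to0$. This proves Proposition 4.1.

Since $f$ is positive and continuous, it also provides $c_0>0$ such that, almost surely, $f_n\ge c$ and $\mathbb Ef_n\ge c$ for all large $n$ with $a_n\le c_0$. For these $n$, consider the bounded nonrandom function

$$\bar m_n=\frac{\mathbb ET[X]}{\mathbb Ef_n}=\frac{\mathbb ET[m(Z)]}{\mathbb Ef_n}.$$

Lemma 5.4(ii) and Proposition 5.3 with $k=0,1$ give

$$\bar m_n-m=O(\delta_n(\beta)),\qquad m_n-\bar m_n=\frac{(T[X]-\mathbb ET[X])-\bar m_n\,(f_n-\mathbb Ef_n)}{f_n}=O_{a.s.}(e_{n,1}).\tag{5.5}$$

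Adding these proves (4.1) for such $n$, and hence completely when $a_n\to0$.

If $K\ge0$ and $a_n>c_0$, then $m_n$ is zero or a convex combination of the $X_i$. So, almost surely for large $n$, $|m_n-m|\le Cn^{1/s}\le Cn^{1/s}a_n^2$, and (4.1) holds again.

To deduce (1.2), note that $n^{-r}h^{1-d-r}\le n^{-r}h^{-d-1}$. The term $n^{1/s}a_n^2=\ln n/(n^{1-1/s}h^{d+1})$ is $O(a_n)$ under (3.2), and is $O(n^{-r}h^{-d-1})$ when $r<1-1/s$. ■

### 5.3 Proof of Theorem 4.3

Let $S'$ be a compact neighbourhood of $S$. For $z\in I_{2h}\times S$ and large $n$, every $Z_i$ with nonzero weight lies in $I_h\times S'$. On that set (5.5) holds with $\beta=1$, and with $\beta=2$ if $m$ is 2-smooth. Set $\bar m_n=m$ elsewhere, and put $Y_i=X_i-\bar m_n(Z_i)$.

Since $\bar m_n$ is bounded and nonrandom, Proposition 5.3 applies to $|Y_i|$ with $k=1$ and to $Y_i^2$ with $k=2$. By (5.5), almost surely for large $n$,

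$$|f_nU_n^2-T[Y^2]|\le Ce_{n,1}T_{|\mathbf K|}[|Y|]+Ce_{n,1}^2T_{|\mathbf K|}[1]\le C(e_{n,1}+e_{n,1}^2)\le Ce_{n,2}.$$

Next, $T[Y^2]-\mathbb ET[Y^2]=O_{a.s.}(e_{n,2})$. Since $\mathbb E(Y_i^2\mid Z_i)=U^2(Z_i)+(m-\bar m_n)^2(Z_i)$, Lemma 5.4(ii) gives

$$\mathbb ET[Y^2]=U^2\,\mathbb Ef_n+O\big(\delta_n(\gamma)+\delta_n(\beta)^2\big).$$

The term $\delta_n(\gamma)$ is absent if $U$ is constant. Replace $\mathbb Ef_n$ by $f_n$, at cost $O_{a.s.}(a_n)$, and divide by $f_n$ to get

$$U_n^2-U^2=O_{a.s.}\big(e_{n,2}+\delta_n(\gamma)+\delta_n(\beta)^2\big).$$

With $q_n=n^{-r}h^{-d-1}$ we have $n^{-r}h^{1-d-r}\le hq_n\le h^2+q_n^2$. Hence $\delta_n(\gamma)\le2h^\gamma+q_n^2$ for $\gamma\le2$, and $\delta_n(\beta)^2\le2h^{2\beta}+2q_n^2$. Both assertions follow. ■

**Remark 5.5.** BL write $(i-1)/n$ in the time kernel of the numerator of $U_n^2$. Their estimator is therefore $U_n^2(z^+)f_n(z^+)/f_n(z)$, with $z^+=(u+1/n,x)$. By (K) and (5.1), $|\mathbb Ef_n(z^+)-\mathbb Ef_n(z)|\le C/(nh)\le Ca_n$, so the ratio is $1+O_{a.s.}(a_n)$. Since $U^2(z^+)-U^2(z)=O(1/n)$, that estimator also satisfies (4.2), on $I_{3h}\times S$.

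## 6 ANNEX A (THE TWO IMPLICIT CONDITIONS)

Both examples satisfy the hypotheses printed in BL's Theorem 4.3 with $r=1$, when (CD) is read as a condition on the scalar $X_{i,n}$. We take $K\ge0$ with $K(0)>0$.

**Example 6.1 (the bandwidth).** Let $m=0$, $U=1$ and $S=[0,1]^d$, so that $X_{i,n}=X_i(u)=\epsilon_i$. Give $\epsilon_i$ the standardized Student law with $\nu>s$ degrees of freedom, and choose $nh^{d+1}=n^\alpha$ with $0<\alpha<1/\nu$.

Let $J$ be the first $i\in[n/3,2n/3]$ such that $\mathbf X_{i-1,n}\in S$ and $|\epsilon_i|>n^{1/\nu}$. There are at least $cn$ disjoint blocks of length $d+1$ in this range, each meeting the requirement with probability at least $c/n$. So $J$ exists with probability bounded away from zero.

Reversing the sign of $\epsilon_J$ preserves the law of the sample, as well as $J$ and $Z_J$. It also preserves every kernel weight at $z=Z_J$, because for large $n$ a regressor containing $\pm\epsilon_J$ has weight zero. Thus only the $J$th summand of $T[X](Z_J)$ changes, and for at least one of the two signs

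$$|T[X](Z_J)|\ge\mathbf K(0)\,n^{1/\nu-\alpha}.$$

By Proposition 4.1, $\sup_{I_h\times S}|m_n-m|\ge cn^{1/\nu-\alpha}\to\infty$ with probability bounded away from zero. The right side of (1.2) tends to zero, so (1.2) fails. Taking $\nu$ close to $s$ shows that the exponent $1/s$ in (4.1) cannot be lowered.

The failure persists if this bandwidth is used only for $n=2^j$, with $h=1/\ln n$ otherwise. Then $t_n=1/a_n$ satisfies BL's (5.10) but is not monotone, so monotonicity cannot be omitted there.

**Example 6.2 (smoothness in time).** Let $U=1$, $\epsilon_i\sim N(0,1)$ and $m(u,x)=|u-\frac12|\sin x_d$, with $X_{i,n}=X_i(0)$ for $i\le0$. The recursion is a contraction, so each $X_i(u)$ is a stationary ergodic function of the innovations. The bounded differences $D_i=|X_{i,n}-X_i(u)|$ satisfy $D_i\le|i/n-u|+\frac12D_{i-d}$. Hence $D_i\le2|i/n-u|+2d/n$, and (P1) holds with $r=1$.

To check the smoothness of $f$, let $\pi_t$, $|t|<1$, be the stationary density of $\xi_j=t\sin\xi_{j-1}+\epsilon_j$. Differentiating the recursion in $t$ gives a geometrically convergent series, so $\xi_0$ is $\mathcal C^1$ in $t$ with $|\partial_t\xi_0|\le1/(1-|t|)$. Therefore $\pi_t(y)=\mathbb Ef_\epsilon(y-t\sin\xi_0)$ is $\mathcal C^1$ in $(t,y)$. The substitution $\xi_j\mapsto(-1)^j\xi_j$ shows that $\pi_{-t}=\pi_t$. The process $X_i(u)$ interlaces $d$ independent such chains with $t=|u-\frac12|$. Consequently $f(u,x)=\prod_{j=1}^d\pi_{u-1/2}(x_j)$ is $\mathcal C^1$.

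Take $h=n^{-1/(d+5)}$, so that (3.2) holds for large $s$. Let $z=(\frac12,x)$ with $x_d=\pi/2$, and let $\phi(v)=|v_0|\mathbf K(v)$. Then $m(z)=0$, while Lemma 5.4(i) gives, for large $n$,

$$\mathbb ET[m(Z)](z)\ge\tfrac h2\,\mathbb ET_\phi[1](z)\ge ch .$$

By (5.5), almost surely $m_n(z)-m(z)\ge ch$ for large $n$. The right side of (1.2) is of order $h^2\sqrt{\ln n}=o(h)$, so (1.2) fails.
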